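# Do Certificates Survive a Third Letter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins proved that Boolean functions with both a small DNF and a small CNF have polynomial certificates. In particular, Boolean decision trees can be learned from polynomially many membership and equivalence queries with polynomial-size DNF hypotheses. We ask whether this remains true when a variable can take more than two values, and we determine exactly when it does.

Fix a finite alphabet and a family of tests that may be applied to a variable. If pairwise intersecting tests always have a common letter, the Boolean result persists. In every other case, including three letters with equality tests, learning decision trees of size $m$ with DNF or CNF hypotheses of any fixed polynomial size takes $2^{m^{\Omega(1)}}$ queries.

The same method shows that nondeterministic, unambiguous and self-verifying finite automata have no polynomial certificates, and that neither do unions or intersections of DFA. All of these results are unconditional.

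## 1 Introduction

The number of membership and proper equivalence queries needed to learn a class is governed by a combinatorial property. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [16], and independently Hegedüs [14], showed that polynomially many queries of polynomial size suffice exactly when the class has *polynomial certificates*. This means that every function of large size has a small set of examples that no small concept fits.

The first two applications in [16] are to deterministic finite automata (DFA) and to CDNF functions, whose size is the larger of their DNF and CNF sizes. The theorem on DFA holds over every alphabet, whereas the theorem on CDNF is stated for two letters. Since decision trees are commonly built over many-valued attributes, it is natural to ask whether this restriction matters. We have not found the question in the literature. Writing letters in binary does not settle it, because a Boolean learner may query a bit pattern that encodes no letter.

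Earlier work suggests that the alphabet should be harmless. Bshouty [7] learns Boolean CDNF in polynomial time with depth-three hypotheses. Decision trees over every fixed alphabet are learnable in polynomial time as multiplicity automata [6]. Bshouty and Burroughs [8] study proper learning over larger ordered domains, and Arias et al. [4] construct certificates for several other propositional classes. On the negative side, Hellerstein and Raghavan [17] rule out polynomial-query learning of general $t$-term DNF with $t^{1+\epsilon}$-term hypotheses, for some $\epsilon<1$.

Our main result is a dichotomy. Call a family of tests *Helly* if any pairwise intersecting tests in it have a common letter. Thresholds on an ordered alphabet are Helly, and equality tests on three or more letters are not. We prove that CDNF has polynomial certificates if and only if the tests are Helly. When they are not, even decision trees of size $m$ require $2^{m^{\Omega(1)}}$ queries if the hypotheses are DNF or CNF formulas of any fixed polynomial size. With no limit on hypothesis size, the query complexity of such trees on at most $m$ variables lies between $m^{\Omega(\sqrt{\log m/\log\log m})}$ and $m^{O(\log m)}$.

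We then consider a common generalization of the two applications in [16]: languages that have a small nondeterministic automaton (NFA) and whose complements do too. Certificates fail here as well, even for targets with small *unambiguous* automata on both sides. It follows that NFA, unions of DFA and intersections of DFA have no polynomial certificates, which answers a question of [16] for these three classes. The earlier non-learnability results that we know for them either forbid membership queries [2] or rest on cryptographic assumptions [3]. The complement of an unambiguous automaton is known to require a large NFA in some cases [12], but our targets have small complements.

Both lower bounds exhibit a function of large size together with a random small concept that almost never errs at any given point. The small concept uses a random test to nominate a few candidates, plays them off against each other, and checks the survivor exactly. Making a promise problem total by such a final check is in the spirit of cheat sheets [1]. Other borrowed ideas are credited where they occur.

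Section 2 gives definitions. Sections 3 and 4 prove the two halves of the dichotomy, and Section 5 treats automata.

## 2 Definitions

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Let $\Sigma$ be a fixed finite alphabet with at least two letters. A *test family* $\mathcal T$ is a collection of nonempty proper subsets of $\Sigma$ that is closed under complement and separates every two letters. It is *Helly* if every subfamily of pairwise intersecting tests has a common letter.

A subset of $\Sigma$ is *convex* if it is an intersection of tests. In particular, $\Sigma$ and all singletons are convex. A *literal* is a condition $x_i\in T$ with $T\in\mathcal T$. A *term* is a conjunction of literals, which we identify with a product of convex sets.

For $f:\Sigma^n\to\{0,1\}$, an *implicant* is a term contained in $f^{-1}(1)$. The *DNF size* $\tau(f)$ is the least number of terms whose union is $f^{-1}(1)$. The *CNF size* is $\tau(\bar f)$, and the *CDNF size* is the larger of the two. A *decision tree* asks one literal at each internal node. Its size is its number of leaves, which is at least the CDNF size of the function it computes.

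A membership query asks for the value of the target on a string. An equivalence query proposes a hypothesis and receives a counterexample if the hypothesis is wrong. The *query complexity* of a learner is the total length of its queries and of the counterexamples it receives. Computation is free.

A *certificate* for $f$ against a class $\mathcal C$ is a set of strings on which no member of $\mathcal C$ agrees with $f$. A representation class *has polynomial certificates* if, for some polynomials $p$ and $q$, every function on $\Sigma^n$ of size greater than $p(m,n)$ has a certificate of at most $q(m,n)$ strings against the concepts of size at most $m$. For languages, $n$ instead bounds the length of the strings considered, as in [16].

For upper bounds we use the following consequence of the proof of Theorem 1 in [16]. That proof is a halving argument and does not depend on the alphabet.

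**Fact 1** *Let $\mathcal C$ be a finite class. Suppose that every function has either a hypothesis of size at most $p$ or a certificate against $\mathcal C$ of size at most $q$. Then $\mathcal C$ is learnable with at most $(q+1)(\log|\mathcal C|+1)$ queries, using hypotheses of size at most $p$.*

For lower bounds we use a probabilistic form of the adversary of [2, 16].

**Lemma 1** *Let $f\notin\mathcal C$, and let $g$ be a random member of $\mathcal C$ such that $\Pr[g(x)\ne f(x)]\le\epsilon$ for every $x$. Then every certificate for $f$ against $\mathcal C$ has at least $1/\epsilon$ strings. Moreover, a learner for $\mathcal C$ that never proposes $f$ makes at least $1/\epsilon-1$ queries on some target.*

**Proof:** The first claim is a union bound. For the second, suppose that $q$ queries always suffice, where $(q+1)\epsilon<1$. Answer queries as though the target were $f$. By the first claim, the first $q$ answers are valid for some target in $\mathcal C$. The learner therefore stops within $q$ queries and outputs some $h\in\mathcal C$.

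Choose a string on which $h$ and $f$ differ. Some member of $\mathcal C$ agrees with $f$ on this string and on all the strings used in the answers. The learner fails on that target. ∎

## 3 Learning with Helly Tests

The proof for Boolean CDNF in [16] projects positive examples onto the terms of $\bar f$. The Helly property supplies such projections. They are the *gates* of the theory of median convexity [20].

**Lemma 2** *Let $\mathcal T$ be Helly. For every $x\in\Sigma^n$ and every nonempty term $B$, there is a point $\pi(x,B)\in B$ that lies in every term that contains $x$ and meets $B$.*

**Proof:** It suffices to treat one coordinate. Take the tests that contain $B$, together with the tests that contain $x$ and meet $B$. Any two of these intersect, so they have a common letter. This letter lies in $B$, because $B$ is the intersection of the tests of the first kind. Every convex set that contains $x$ and meets $B$ is an intersection of tests of the second kind, so it contains the letter too. ∎

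The remainder of the argument follows Theorem 7 of [16].

**Theorem 1** *If $\mathcal T$ is Helly, then CDNF over $\mathcal T$ has polynomial certificates, with $p=O(mn)$ and $q=O(m^2n^2)$. Consequently it is polynomial-query learnable.*

**Proof:** Put $a=|\Sigma|$ and $p=m(\lfloor n\log a\rfloor+1)$, and let $f$ have CDNF size greater than $p$.

Fixing a variable does not increase CDNF size. Since $\tau(f)\le\sum_{\sigma}\tau(f_{x_1\leftarrow\sigma})$, some way of fixing it reduces the CDNF size by a factor of at most $a$. Hence some restriction of $f$ has CDNF size in $(p,ap]$. A certificate for this restriction gives one for $f$. After complementing if necessary, we may therefore assume that $\tau(f)>p$ and $\tau(\bar f)\le ap$.

There is a nonempty set $X\subseteq f^{-1}(1)$ such that every union of at most $m$ implicants covers less than half of $X$. Otherwise $\lfloor n\log a\rfloor+1$ greedy rounds would cover $f^{-1}(1)$ with at most $p$ implicants. There are at most $2^{amn}$ such unions. Each of them contains $amn$ independent uniform points of $X$ with probability less than $2^{-amn}$. So some set $A\subseteq X$ of at most $amn$ points is covered by none of them.

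Fix a smallest DNF for $\bar f$. Let $Q$ consist of $A$ and all points $\pi(x,B)$, where $x\in A$ and $B$ is a term of this DNF. Then $|Q|\le amn(1+ap)$.

Suppose that a DNF of at most $m$ terms agrees with $f$ on $Q$. Its terms that meet $A$ cover $A$, so one of them is not an implicant. That term contains some $x\in A$ and meets some $B$. It therefore contains $\pi(x,B)$, where $f$ is 0, a contradiction.

Learnability follows from Fact 1, since at most $2^{amn}$ functions have CDNF size at most $m$. ∎

The theorem applies, for example, when the letters are the vertices of a tree and the tests are the two sides of each edge. A path gives ordered attributes. A star gives unordered attributes with one extra blank value that has no equality test of its own.

## 4 Learning with Other Tests

Lemma 2 fails for equality tests on $\{0,1,2\}$. The terms $\prod_i\{0,c_i\}$, for $c\in\{1,2\}^n$, all contain $0^n$, and they meet $\{1,2\}^n$ in $2^n$ different points. We now turn every failure of the Helly property into a lower bound.

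**Theorem 2** *Suppose that $\mathcal T$ is not Helly. Consider learning decision trees of size at most $m$ on at most $m$ variables, where each hypothesis is a DNF or a CNF.*

*(a) For every $c\ge1$ there is a $\gamma=\Omega(1/c^2)$ such that, for all large $m$, a learner whose hypotheses have size at most $m^c$ needs $2^{m^\gamma}$ queries.*

*(b) Every learner has query complexity $m^{\Omega(\sqrt{\log m/\log\log m})}$.*

### 4.1 The Function

Take a minimal family $T_1,\dots,T_h$ of pairwise intersecting tests with no common letter. Then $h\ge3$. Put $P_0=T_1$, $P_1=T_2$ and $P=T_3\cap\dots\cap T_h$, so that $P_0\cap P_1\cap P=\emptyset$. By minimality there are letters
$$*\in P_0\cap P_1,\qquad \lambda_0\in P_1\cap P,\qquad \lambda_1\in P_0\cap P.$$

We will write letters on the edges of a graph. An edge with endpoints $v_0<v_1$ *accuses* $v_b$ if its letter is outside $P_b$. This condition is a single literal. The letter $*$ accuses neither endpoint, and $\lambda_b$ accuses only $v_b$. Every letter of $P$ accuses at least one endpoint.

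Let $r\ge16$ be an integer, and let $N\ge\max(4r,|\mathcal T|+1)$ be an even integer. Put
$$t=N^r,\qquad L=t^8,\qquad M=t^r.$$

**Lemma 3** *There is a table $Z_1,\dots,Z_M$ of subsets of $[L]$ with the following properties.*

*(i) Every set of $t^4$ vertices is disjoint from at most $L$ entries of the table.*

*(ii) At least half of the $N$-element subsets of $[L]$ meet every entry in at most $r$ vertices.*

**Proof:** Put each vertex in each entry independently with probability $t^{-2}$.

A given set of $t^4$ vertices is disjoint from a given entry with probability at most $e^{-t^2}$. It is disjoint from $L$ or more entries with probability at most $(Me^{-t^2})^L\le4^{-L}$. So (i) fails with probability at most $2^{-L}$.

A given $N$-element set meets some entry in more than $r$ vertices with probability at most $M(N/t^2)^{r+1}\le1/t$. By Markov's inequality, (ii) fails with probability at most $2/t$. The two failure probabilities sum to less than 1. ∎

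Fix such a table, and call the sets described in (ii) *good*.

A *row* has one variable for each vertex and each edge of the complete graph on $[L]$. A vertex is *marked* if its letter is outside $P_0$. For $Z\subseteq[L]$, define an assignment $y(Z)$ to a row as follows.

- A vertex gets $\lambda_0$ if it is in $Z$, and $*$ otherwise.
- An edge disjoint from $Z$ gets $*$. Any other edge gets $\lambda_b$, for the least $b$ such that $v_b\in Z$.

Under $y(Z)$, the marked vertices are exactly those of $Z$, and only marked vertices are accused.

Since $L$ is even, the edges can be partitioned into perfect matchings $E_1,\dots,E_{L-1}$. A row *names* $j$ if all its letters on $E_j$ lie in $P$ and all its other letters agree with $y(Z)$ for some entry $Z$ of the table.

The input to our function consists of $r$ rows and a tournament, the latter as in the sink function of [9]. The *candidates* are the $K=r(L-1)$ pairs $(i,j)\in[r]\times[L-1]$, in some fixed order. Every two candidates have a *match variable*. The earlier candidate beats the later if this variable lies in $P_0$, and otherwise the later beats the earlier. A *winner* is a candidate that beats all the others. Define
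$$f(x)=0\iff\text{there is a winner }(i,j)\text{ and row }i\text{ names }j.$$
The number of variables is $n\le r^2L^2<t^{17}$.

### 4.2 The Function Has No Small DNF

**Lemma 4** $\tau(f)\ge\frac12t^{r^2/2}$.

**Proof:** Let $\mu$ be the following distribution, in which all choices are independent. Each row is $y(Z)$ for a uniformly chosen entry $Z$. Each match variable is $*$ or $\lambda_0$ with equal probability. A winner exists with probability at most $K2^{1-K}\le1/2$, so $\mu(f^{-1}(1))\ge1/2$. It suffices to show that every implicant $R$ has $\mu(R)\le t^{-r^2/2}$. Assume that $\mu(R)>0$.

Say that a candidate is *ruled out* if, in one of its matches, every letter allowed by $R$ makes it lose. A match variable rules out at most one candidate, and if it does, then it allows at most one of $*$ and $\lambda_0$. Thus if at least $L/2$ candidates are ruled out, then
$$\mu(R)\le2^{-L/2}\le t^{-r^2/2}.$$

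Otherwise every row $i$ has at least $L/2$ candidates $(i,j)$ that are not ruled out. We claim that for each of them, row $i$ has an edge in $E_j$ on which $R$ allows no letter of $P$. If not, start from a point of $R$ in the support of $\mu$. Without leaving $R$, move the letters on $E_j$ in row $i$ into $P$, and set the matches of $(i,j)$ so that it wins. The resulting point has $f=0$, which is impossible.

This gives $L/2$ distinct edges in row $i$. Together they have at least $\sqrt L=t^4$ endpoints. If $R$ allows $y(Z)$ in row $i$, then $y(Z)$ puts $*$ on all these edges, because $\lambda_0,\lambda_1\in P$. So $Z$ avoids all their endpoints. By Lemma 3(i), this has probability at most $L/M=t^{8-r}\le t^{-r/2}$. The $r$ rows are independent, so $\mu(R)\le t^{-r^2/2}$. ∎

### 4.3 A Small Random Tree

Figure 1 describes a decision tree for each good set $S$.

> **1.** For each row $i$:
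>
> (a) Ask of each vertex in $S$ whether it is marked. On finding $r+1$ marked vertices, skip to the next row.
>
> (b) For each unmarked $v\in S$ and each edge $e$ at $v$, ask whether $e$ accuses $v$. At the first "yes", nominate $(i,j)$, where $e\in E_j$, and go to the next row.
>
> **2.** If there is no nominee, output 1. Otherwise, while at least two nominees remain, read the match between two of them and discard the loser.
>
> **3.** Let $(i,j)$ be the survivor. Output 0 if it is a winner and row $i$ names $j$. Otherwise output 1.

*Figure 1: The tree determined by $S$*

**Lemma 5** *The tree of Figure 1 can be built with at most $t^{12r+19}$ leaves. If $S$ is a uniformly random good set, then on every input the tree differs from $f$ with probability at most $2e^{-N/8}$.*

**Proof:** An outcome of Step 1(a) is determined by a subset of $S$ with at most $r+1$ elements, so there are at most $N^{r+2}\le t^2$ outcomes. Step 1(b) has at most $NL\le t^9$ outcomes. Step 1 as a whole therefore has at most $t^{11r}$ outcomes, and Step 2 has at most $2^r\le t$.

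In Step 3, apply every test to each variable of row $i$ outside $E_j$, and output 1 as soon as the answers fit no entry of the table. The conditions that remain form a single term. Ask its literals, and output 1 at the first failure. This subtree has at most $M$ leaves labeled 0, each at depth at most $|\mathcal T|n$, and every internal node lies above one of them. It therefore has at most $|\mathcal T|nM+1\le t^{r+18}$ leaves. Multiplying the three bounds gives the stated size.

The tree never errs when $f(x)=1$. Suppose that $f(x)=0$. Let $(i,j)$ be the winner, and let row $i$ agree with $y(Z)$ outside $E_j$. Since $S$ is good, Step 1(a) does not skip this row. Edges outside $E_j$ accuse only marked vertices, so the only candidate that the row can nominate is $(i,j)$. If it does so, then $(i,j)$ survives Step 2 and the output is correct.

Let $Y$ be the set of vertices accused by edges of $E_j$ in row $i$. These edges form a perfect matching and carry letters of $P$, so $|Y|\ge L/2$. If the row nominates nobody, then $S\cap Y\subseteq Z$, and hence $|S\cap Y|\le r\le N/4$.

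Hoeffding's inequality for sampling without replacement [18] says that the fraction of a uniform $N$-element sample that lies in $Y$ falls $\delta$ or more below its mean with probability at most $e^{-2\delta^2N}$. Taking $\delta=1/4$ gives $e^{-N/8}$. By Lemma 3(ii), conditioning on $S$ being good at most doubles this. ∎

**Proof of Theorem 2:** Add one variable, and let $f'$ equal $f$ when this variable is in $P_0$ and $\bar f$ otherwise. Put $m_0=t^{14r}=N^{14r^2}$. By Lemma 4, the DNF and CNF sizes of $f'$ are both at least
$$\tfrac12t^{r^2/2}>m_0^{r/30}.$$
By Lemma 5, a random tree of size at most $2t^{12r+19}\le m_0$ computes $f'$ with error at most $2e^{-N/8}$ at each point. The number of variables is also at most $m_0$.

For (a), let $r=\lceil60c\rceil$, and let $N$ be the largest even integer for which $m_0\le m$. For large $m$ we have $m_0\ge\sqrt m$, so both sizes of $f'$ exceed $m^c$. Thus $f'$ is neither a target nor an allowed hypothesis. By Lemma 1, the learner needs $\frac12e^{N/8}-1$ queries. For large $m$ this exceeds $2^{m^\gamma}$, where $\gamma=1/(15r^2)$.

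For (b), let $N=r^4$, where $r$ is the largest even integer for which $m_0=r^{56r^2}\le m$. Then $r=\Theta(\sqrt{\log m/\log\log m})$, and again $m_0\ge\sqrt m$ for large $m$. A learner that proposes $f'$ writes a hypothesis of size greater than $m^{r/60}$. Any other learner makes $\frac12e^{r^4/8}-1$ queries. This is larger still, because $r\log m=O(r^3\log r)$. ∎

By Lemma 1, the functions in part (a) also have no small certificates. Together with Theorem 1, this gives the dichotomy.

**Corollary 1** *For every test family $\mathcal T$, the following are equivalent: $\mathcal T$ is Helly; CDNF over $\mathcal T$ has polynomial certificates; CDNF over $\mathcal T$ is polynomial-query learnable; decision trees over $\mathcal T$ are polynomial-query learnable with DNF hypotheses.*

### 4.4 Larger Hypotheses

The exponential bound in Theorem 2(a) requires some limit on hypothesis size. The following upper bound uses the rank of Ehrenfeucht and Haussler [10]. For two letters, a bound of this form appears in [15].

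**Theorem 3** *Over every test family, decision trees of size $m$ on $n\le m$ variables are learnable with query complexity $m^{O(\log m)}$, using decision trees, and hence also using DNF formulas, as hypotheses.*

**Proof:** A leaf has rank 0. An internal node has the larger of its children's ranks if these differ, and one more than their common rank otherwise. Let $\nu=|\mathcal T|n$ be the number of literals. A tree of size $m$ has rank at most $\log m$. Conversely, a tree of rank $k$ that repeats no literal on a path has at most $(\nu+1)^k$ leaves, by induction on $k$.

We claim that if no tree of rank at most $k$ agrees with a function $f$ on a term $D$, then this is witnessed by at most $2\nu^k$ points of $D$. For $k=0$, take two points with different values.

For $k>0$, shrink $D$ to a minimal term with the stated property. Whenever a literal splits $D$ into two nonempty parts, each part admits a tree of rank at most $k$. Neither part admits a tree of rank at most $k-1$, since otherwise $D$ would admit one of rank at most $k$. Take the union of the witnesses for rank $k-1$ over these at most $\nu$ parts.

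Now follow a tree of rank at most $k$ from its root for as long as its literals are constant on $D$. We reach either a leaf or a node that splits $D$ and has a child of rank at most $k-1$. In either case the tree errs on one of the witnesses. This proves the claim.

The theorem follows from Fact 1 with $D=\Sigma^n$ and $k=\lfloor\log m\rfloor$. ∎

## 5 Applications to Automata

Say that a language over $\{0,1\}$ has *partition size* at most $m$ if the language and its complement are both disjoint unions of languages of DFA, with at most $m$ states altogether. Such a language and its complement have unambiguous automata with $O(m)$ states. It also has a self-verifying automaton with $O(m)$ states, that is, an NFA with accepting and rejecting states in which every string can reach states of exactly one of these two kinds.

Unambiguous automata are learnable in polynomial time as multiplicity automata [6]. With NFA hypotheses, even polynomial query complexity is impossible.

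**Theorem 4** *Learning languages of partition size $m$ with NFA hypotheses has query complexity $m^{\Omega((\log m)^{1/15})}$, even when all counterexamples have length at most $m$.*

We again use rows that name candidates and a contest with at most one winner. Since an automaton can carry information from one position to another, both ingredients must be replaced. The notation of Section 4 is no longer in force. Let $d$ be a large power of two, and put
$$r=d^4,\quad s=d^7,\quad b=d^{13},\quad k=d^{15},\quad D=d^{17},\quad \ell=\log D.$$
Note that $D=rb$ and $s^3=rD$.

### 5.1 The Contest

The contest is a variant of the functions that separate unambiguous from ordinary certificate complexity. It is modeled on the construction of Balodis et al. [5]; see [19] for the optimal separation.

There are $s^3$ candidates, divided into $s^2$ teams of size $s$, and there are $s^2$ judges. A string $z\in\{0,1\}^\nu$, where $\nu\le2s^4$, contains an approval bit for each judge and team. It also contains, for each candidate, a flag bit and a pointer to a judge. A candidate $v$ *wins* if all of the following hold:

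- $v$ is flagged, and every judge approves its team;
- the judge to which $v$ points approves at most $s$ teams;
- $v$ is the only flagged candidate in those teams.

Let $z^\circ$ have all approval bits equal to 1 and all other bits equal to 0. It has no winner.

**Lemma 6**

*(i) Whether a given candidate wins can be decided by reading $O(s^2)$ bits.*

*(ii) Given two candidates, one that does not win can be found by reading $O(\log s)$ bits.*

*(iii) Let $I$ be a set of fewer than $s^3$ positions that contains no flag or pointer bit of $v$. Then $v$ wins on some string that agrees with $z^\circ$ on $I$.*

**Proof:** Part (i) is immediate from the definition.

For (ii), let the candidates be $u$ and $v$. If $u$ is not flagged, it does not win. Otherwise read the pointer of $v$, and ask whether that judge approves the team of $u$. If so, $v$ does not win. If not, $u$ does not win.

For (iii), some judge has at most $s-1$ approval bits in $I$. Withdraw all its approvals outside $I$, except for the team of $v$. Then flag $v$ and point it to this judge. ∎

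We encode each bit of $z$ as an inner product. Let $\beta=4\log(4s^4)$, so that $\beta\ge12$ and $2^{\beta/4}\ge2\nu$. For $u,v\in(\{0,1\}^\beta)^\nu$, let $z(u,v)$ be the string whose $i$th bit is $\langle u_i,v_i\rangle\bmod2$. The next lemma is an instance of the blockwise-density argument of Göös et al. [13].

**Lemma 7** *Suppose that $U\times V$ contains a fraction $\delta>0$ of the pairs with $z(u,v)=z^\circ$. Then there is a set $I$ of at most $\log(1/\delta)$ positions such that every string agreeing with $z^\circ$ on $I$ equals $z(u,v)$ for some $(u,v)\in U\times V$.*

**Proof:** Draw $(u,v)$ uniformly from the pairs in $U\times V$ with $z(u,v)=z^\circ$. Choose a maximal set $I$ for which some value of $(u_I,v_I)$ has probability at least $2^{-7\beta|I|/4}$.

Each value of the inner product is taken by at least $2^{2\beta-2}$ pairs of blocks. So no value of $(u_I,v_I)$ has probability greater than $\delta^{-1}2^{-(2\beta-2)|I|}$. Hence
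$$|I|\le(\beta/4-2)|I|\le\log(1/\delta).$$

Condition on the chosen value. By maximality, for every nonempty $J$ disjoint from $I$, each value of $(u_J,v_J)$ has conditional probability less than $2^{-7\beta|J|/4}$. Each value of $u_J$ alone, or of $v_J$ alone, then has conditional probability less than $2^{-3\beta|J|/4}$.

Draw $u'$ and $v'$ independently from the two conditional marginals. Then $(u',v')\in U\times V$, and $z(u',v')$ agrees with $z^\circ$ on $I$. Lindsey's lemma states that if $X,Y\in\{0,1\}^h$ are independent and neither takes any value with probability above $\alpha$, then $|\mathbb E(-1)^{\langle X,Y\rangle}|\le2^{h/2}\alpha$. Therefore the parity of the bits of $z(u',v')$ in $J$ has bias at most $2^{-\beta|J|/4}$.

Summed over all nonempty $J$, these biases total at most $(1+\frac1{2\nu})^\nu-1<1$. By Fourier inversion, every pattern outside $I$ has positive probability. ∎

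### 5.2 The Language

We consider strings of one length $n=d^{O(1)}$, cut into $d+2$ segments. The last two segments are strings $u$ and $v$ as above. Each of the first $d$ segments consists of $r\ell$ words of $b$ bits. The $d$ words that occupy the same position in these segments form a *cell*. The cells are arranged in $r$ rows of $\ell$ cells each.

Identify the $s^3=rD$ candidates with the pairs $(i,j)\in[r]\times\{0,1\}^\ell$. Row $i$ *names* $j$ if, for every $h\in[\ell]$, the words in its $h$th cell are all equal when $j_h=0$ and pairwise distinct when $j_h=1$.

Let $F$ consist of all strings of length $n$ except those in which $z(u,v)$ has a winner $(i,j)$ and row $i$ names $j$.

**Lemma 8** *An NFA that agrees with $F$ on strings of length $n$ has at least $2^{d^{16}/4}$ states.*

**Proof:** Suppose that it has $\sigma$ states. Fix a state at each of the $d+1$ boundaries between segments. The strings of length $n$ that have an accepting run through these states form a product
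$$X_1\times\dots\times X_d\times U\times V\subseteq F.$$
These $\sigma^{d+1}$ products cover $F$.

Let $\mu$ make the first $d$ segments equal to one uniformly random string, and independently choose $(u,v)$ uniformly subject to $z(u,v)=z^\circ$. This distribution is supported on $F$. We show that each product has measure at most $2^{-D/2}$. It follows that $\sigma^{d+1}\ge2^{D/2}$, which implies the lemma.

Suppose that some product has larger measure. Then $X=X_1\cap\dots\cap X_d$ has density greater than $2^{-D/2}$, and Lemma 7 applies to $U\times V$ with $|I|\le D/2$.

The set $X$ is contained in the product of its projections to the $r$ rows. So its projection to some row $i$ has density greater than $2^{-D/(2r)}=2^{-b/2}$. This row has $D$ candidates, so one of them, say $(i,j)$, has no flag or pointer bit in $I$. By Lemmas 6(iii) and 7, some pair in $U\times V$ makes $(i,j)$ win.

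It remains to make row $i$ name $j$. If $j=0^\ell$, use one element of $X$ for all $d$ segments. Otherwise, by averaging, fix the words in the positions with $j_h=0$ so that the projection still has density greater than $2^{-b/2}$ in the remaining positions. Greedily choose $d$ of its elements that differ pairwise in every remaining position. This is possible because each choice excludes a fraction at most $\ell2^{-b}$, and $d\ell2^{-b}<2^{-b/2}$. Extend these elements to members of $X$, and use them as the first $d$ segments.

The resulting string lies in the product but not in $F$, a contradiction. ∎

**Lemma 9** *There is a random language of partition size $2^{O(k)}$ that differs from $F$ on each string with probability at most $\ell\,2^{-k(d-3)}$.*

**Proof:** Reject all strings whose length is not $n$. For the others, we describe a protocol with shared randomness among $d+2$ players, each of whom sees one segment. Its first step tests many equalities at once, an idea that goes back to [11].

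1. Initially all cells are *live*. In each round, draw a fresh random function $\{0,1\}^b\to\{0,1\}$ for every live cell. Each of the first $d$ players applies these functions to its words and announces the parity of the results. The round *passes* if the $d$ announcements agree. Otherwise, player 1 and the first player who disagrees announce their individual results, and the first cell on which they differ dies. Stop after $k$ passes. Row $i$ nominates $(i,j)$, where $j_h=1$ exactly when its $h$th cell is dead.

2. Use Lemma 6(ii) to discard all but one of the $r$ nominees. Use Lemma 6(i) to decide whether the survivor wins. To read a bit of $z(u,v)$, the last two players announce the corresponding blocks.

3. The first $d$ players announce their words in the survivor's row. Reject if the survivor wins and is named by its row. Otherwise accept.

Strings in $F$ are always accepted. Suppose instead that the winner $(i,j)$ is named by its row. A cell of equal words never dies. While a cell of pairwise distinct words is live, the $d$ announcements of a round are independent and uniform given the past. Such a round passes with probability $2^{1-d}$.

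There are at most $k+r\ell\le2k$ rounds. So a cell of pairwise distinct words stays live to the end with probability at most $2^{2k}2^{-k(d-1)}$. Except with probability $\ell\,2^{-k(d-3)}$, row $i$ therefore nominates $(i,j)$. A winner is never discarded, so the string is then rejected.

Now fix the random functions. A passing round can be recorded with $O(1)$ bits. Each of the at most $r\ell$ other rounds can be recorded with $O(d+r\ell)$ bits. Step 2 uses $O((r\log s+s^2)\beta)$ bits, and Step 3 uses $d\ell b$ bits. The total is $O(k)$, so there are $2^{O(k)}$ transcripts. Each individual player announces $O(k)$ bits.

The transcripts partition $\{0,1\}^n$. For a fixed transcript, every announced bit is a parity of fixed functions of single words or blocks in the speaker's segment. A DFA can check that a string produces this transcript by storing its position, the current word or block, and $O(k)$ partial sums for the current segment. This takes $2^{O(k)}$ states. One further DFA accepts the strings whose length is not $n$. The partition size is therefore $2^{O(k)}$. ∎

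**Proof of Theorem 4:** Let $d$ be the largest power of two for which the bound $2^{O(d^{15})}$ of Lemma 9 is at most $m$. Then $d=\Theta((\log m)^{1/15})$, and $n\le m$ for large $m$. By Lemma 8, $F$ is not a target.

A learner that proposes an NFA agreeing with $F$ on strings of length $n$ writes a hypothesis with $2^{\Omega(d^{16})}$ states. Against any other learner, the adversary of Lemma 1 can always give a counterexample of length $n$. By Lemma 9 it forces $2^{\Omega(d^{16})}$ queries. Both quantities are $m^{\Omega(d)}$. ∎

**Corollary 2** *None of the following classes has polynomial certificates or is polynomial-query learnable: NFA, unambiguous automata, self-verifying automata, finite unions of DFA, and finite intersections of DFA.*

**Proof:** Each of the first four classes represents languages of partition size $m$ in size polynomial in $m$. Each can also be converted to NFA with polynomial overhead. Lemmas 1, 8 and 9 then rule out polynomial certificates, and Theorem 4 rules out polynomial-query learning. Complementation exchanges unions and intersections of DFA, which gives the last case. ∎

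## 6 Conclusions

Certificates for CDNF depend on a property of a single variable: the Helly property of its tests. Ordered attributes have this property, and three unordered values do not. The property can also be restored by enlarging the alphabet. If the teacher will evaluate an equality-test decision tree on strings that contain a blank value, then the star example of Section 3 makes polynomially many queries sufficient again.

Two quantitative questions remain. For tests that are not Helly, Theorems 2(b) and 3 leave the logarithm of the query complexity between roughly $\log^{3/2}m$ and $\log^2m$. For automata, we have not optimized the exponent $1/15$. We do not know whether unambiguous targets require exponentially many queries when the hypotheses are NFA of polynomial size.
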